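\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath,amsthm,a4}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\otgrad}{\mathrm{grad}^{W_2}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dv}{div}
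\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\title{Wasserstein controlled gradient flows of R\'enyi entropies:\\ H\"older regularity of optimal trajectories across the free boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conforti, Kraaij, Tamanini and Tonon characterized the value function of a linearly controlled Wasserstein gradient flow as the viscosity solution of a Hamilton--Jacobi equation. We describe the optimizers of their problem when the flow is the porous medium equation. The energy is a R\'enyi entropy with any exponent $m>1$ plus a smooth potential with bounded derivatives, with no interaction term. The reward has a bounded Lipschitz flat derivative, and need be neither concave nor small. In every dimension and for every initial measure of finite energy, we prove that at positive times each optimal trajectory has a bounded density, H\"older continuous across the free boundary, with constants independent of the initial measure. Its pressure is the positive part of the mean of two H\"older potentials, which solve a backward and a forward degenerate Hamilton--Jacobi equation. Where the density is positive these equations hold classically, and the optimal control is the gradient of the backward potential. The main tool is an inequality that bounds the failure of the Hopf--Lax principle by the integral of the viscosity, whatever its regularity.
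\end{abstract}

\tableofcontents

\section{Introduction}

For $m>1$, consider on the Wasserstein space $\cP_2(\R^d)$ the energy
\begin{equation}\label{eq:energy}
\cE(\rho)=\int U(\rho)\,\dd x+\int V\rho\,\dd x,\qquad U(r)=\frac{r^m}{m-1}.
\end{equation}
Its gradient flow is the porous medium equation with drift $b=-\nabla V$, see \cite{Ot01,AGS08}. Steering this flow at a quadratic cost in order to collect a reward $h$ leads to the problem
\begin{equation}\label{eq:problem}
\begin{split}
\Phi(\mu)=\sup_{(\rho,u)}\ &\int_0^\infty e^{-t}\Big(h(\rho_t)-\frac12\int|u_t|^2\rho_t\,\dd x\Big)\dd t\\
&\text{s.t.}\quad \partial_t\rho=\Delta\rho^m-\dv(\rho(u+b)),\quad \rho_0=\mu .
\end{split}
\end{equation}
Building on \cite{CKT21,CKT23}, Conforti, Kraaij, Tamanini and Tonon \cite{CKTT24} identified $\Phi$ as the unique viscosity solution of
\begin{equation}\label{eq:HJ}
\Phi+\langle\otgrad\cE,\otgrad\Phi\rangle_{L^2(\mu)}-\frac12\|\otgrad\Phi\|^2_{L^2(\mu)}=h .
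\end{equation}
They single out the R\'enyi entropies as the case that McKean--Vlasov control does not reach. Their notion of solution avoids derivatives by design. It therefore leaves open the questions that dynamic programming is meant to answer: what the optimal control is, whether it is a feedback given by the gradient of $\Phi$, and what the optimal trajectories look like. This article answers them for the energy \eqref{eq:energy} and differentiable rewards.

\paragraph{The optimality system and its degeneracy} Formally $u=\nabla\varphi$ for an adjoint state $\varphi$, and time reversal suggests the second potential $\psi=2U'(\rho)-\varphi$. Up to lower order terms,
\begin{equation}\label{eq:system_intro}
-\partial_t\varphi=a\Delta\varphi+\tfrac12|\nabla\varphi|^2,\qquad
\partial_t\psi=a\Delta\psi+\tfrac12|\nabla\psi|^2,\qquad a=\rho\,U''(\rho).
\end{equation}
For the Boltzmann entropy $a=1$, and this is Schr\"odinger's factorization of $\rho$ into solutions of two heat equations. For the R\'enyi entropy the correct relation turns out to be
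\[
2U'(\rho)=(\varphi+\psi)_+,\qquad a=\tfrac{m-1}2(\varphi+\psi)_+ .
\]
The two equations thus run in opposite directions of time, are coupled through the top order coefficient, and become first order beyond the free boundary $\partial\{\varphi+\psi>0\}$. Moreover, $u$ is a priori only in $L^2(\rho)$, and the problem is not concave, so a solution of \eqref{eq:system_intro} need not be an optimizer.

\paragraph{Literature review} For linear diffusion, optimal controls are regular and the value function is differentiable along optimal trajectories, see \cite{BC18,CS22}. Pontryagin principles for continuity equations with Lipschitz controls are proved in \cite{BR19,BF21}. For nonlinear diffusion, the optimality system and its time reversal belong to the formal calculus of macroscopic fluctuation theory \cite{MFT15}. They are studied heuristically for generalized Schr\"odinger problems in \cite{GLR18,CCT21}, and the form of \eqref{eq:system_intro} on $\{\rho>0\}$ comes from this literature. The metric theory of \cite{MTV23} treats such problems rigorously, but does not address pointwise regularity.

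Without control, H\"older continuity for the porous medium equation is the theorem of Caffarelli and Friedman \cite{CF80}; see \cite{DF85} for intrinsic scaling and \cite{Va07} for a general account. Extensions to equations with drift, such as \cite{KZ18}, require far more integrability of the drift than \eqref{eq:problem} provides. Chang-Lara and Santos \cite{CLS21} treat a single non-divergence equation whose viscosity is comparable to the solution. In \eqref{eq:system_intro}, by contrast, $a$ may vanish where $\psi$ is largest and be large where $\psi$ is smallest. The H\"older estimates of \cite{CSi12} allow a rough degenerate viscosity, but then need a superquadratic Hamiltonian. The closest free boundary results for forward--backward systems that we know concern first order mean field games in one dimension \cite{CMP23,Mu26}.

\paragraph{Our contribution} We assume that $V$ is smooth with bounded derivatives and that $h$ has a bounded Lipschitz flat derivative. For all $m>1$, all $d\ge1$ and all initial measures of finite energy, Theorem \ref{thm:main} extends the Caffarelli--Friedman theorem and the sharp $L^1$--$L^\infty$ smoothing estimate to \emph{every} optimal trajectory of \eqref{eq:problem}. It establishes the optimality system on the whole space, and shows that bounded data with compact support spread at finite speed. Corollary \ref{cor:value} identifies the optimal control with the gradient of $\Phi$, in a directional sense, along optimal trajectories.

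Two ingredients are, as far as we know, new. The first is Lemma \ref{lem:hopflax}: the set where a supersolution of the forward equation violates the inviscid Hopf--Lax inequality has measure controlled by $\iint a$. Its proof uses contact maps in the spirit of \cite{Ca97,Sa07}. The second is Lemma \ref{lem:gain}, where the balance law for $\rho(\psi-\varphi)$ shows that $\iint a$ is superlinear in the measure of the region occupied by the mass. Together they drive a De Giorgi iteration for the pair $(\varphi,\psi)$. To link the system to optimizers we adapt the exact increment formulas behind Krotov-type monotonic algorithms, see \cite{ST11}.

We do not treat interaction energies or potentials with unbounded gradient, both of which are allowed in \cite{CKTT24}. We make no claim about uniqueness of optimizers or the regularity of the free boundary itself.

\paragraph{Organization} Section \ref{sec:setting} contains the assumptions and the main results. Section \ref{sec:prelim} collects estimates for a single equation. In Section \ref{sec:holder} we prove the H\"older estimate for a regularized system, uniformly in the regularization, and in Section \ref{sec:optimal} we transfer it to optimal trajectories. Appendix \ref{sec:appendix} contains an approximation lemma.

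\section{Setting, assumptions and main results}\label{sec:setting}

\textbf{Frequently used notation.} We write $B_r$ for the open ball of radius $r$ about the origin, $Q_r=(-r^2,r^2)\times B_r$ and $Q^-=(-1,0]\times B_1$. Lebesgue measure is $|\cdot|$, and $\iint$ is integration in time and space. Functions in $C^{1,2}$ have one continuous derivative in $t$ and two in $x$. H\"older spaces $C^\alpha$ refer to the distance $|t-s|^{1/2}+|x-y|$. Throughout,
\[
k:=\frac{m-1}2 .
\]

We state the assumptions in Section \ref{sub:assumptions}, the control problem in Section \ref{sub:control} and the results in Section \ref{sub:main}.

\subsection{Setting and assumptions}\label{sub:assumptions}

We equip the space $\cP(\R^d)$ of probability measures with the bounded Lipschitz distance, and identify absolutely continuous measures with their densities.

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
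\item $\cE$ is given by \eqref{eq:energy} with $m>1$ and $d\geq1$. The field $b=-\nabla V$ is smooth and bounded, with bounded derivatives of all orders.
\item $h:\cP(\R^d)\to\R$ has a bounded Lipschitz flat derivative $F:\cP(\R^d)\times\R^d\to\R$, that is
\[
h(\nu)-h(\mu)=\int_0^1\!\!\int F((1-s)\mu+s\nu,x)\,\dd(\nu-\mu)(x)\,\dd s .
\]
We normalize it by $F(\cdot,0)=0$.
\end{enumerate}
\end{assumption}

In particular $h$ is bounded and continuous, and $\cD(\cE)=\cP_2(\R^d)\cap L^m(\R^d)$.

\subsection{The control problem}\label{sub:control}

\begin{definition}\label{def:adm}
A pair $(\rho,u)$ is \emph{admissible} if:
\begin{itemize}
\item $(\rho_t)_{t\ge0}$ is a narrowly continuous curve in $\cP_2(\R^d)$, and $\rho_t$ has a density for a.e.\ $t$;
\item $\rho^m\in L^1_{\rm loc}((0,\infty)\times\R^d)$, and $\nabla\rho^m=\rho\,\nabla U'(\rho)$ for a vector field, denoted $\nabla U'(\rho)$, with $\int_0^T\!\int\rho|\nabla U'(\rho)|^2<\infty$ for all $T$;
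\item $\int_0^\infty\!\int e^{-t}\rho|u|^2<\infty$, and $\partial_t\rho=\Delta\rho^m-\dv(\rho(u+b))$ in distributions.
\end{itemize}
We set $\cA_{s,t}(\rho,u)=\int_s^te^{-\tau}\big(h(\rho_\tau)-\frac12\int\rho_\tau|u_\tau|^2\big)\dd\tau$. The value $\Phi(\mu)$ is the supremum of $\cA_{0,\infty}$ over admissible pairs with $\rho_0=\mu$, and a pair attaining it is \emph{optimal}.
\end{definition}

This is the problem of \cite{CKTT24} with no interaction term; the discount rate and the constant in front of $\Delta\rho^m$ have been set to $1$ by dilating time and space. The second item makes the velocity $u+b-\nabla U'(\rho)$ square integrable, which is how absolute continuity of admissible curves is used there. In particular $\rho$ is locally $\frac12$-H\"older in $W_2$. We do not require $u$ to be a limit of gradients, since projecting onto such fields preserves the equation and lowers the cost.

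For $\mu\in\cD(\cE)$ the gradient flow is admissible with $u=0$, by \cite[Theorem 11.2.8]{AGS08}. Admissible pairs can be shifted in time and concatenated. Hence, as in \cite{CKTT24},
\begin{equation}\label{eq:DPP}
e^{-s}\Phi(\rho_s)\ge\cA_{s,t}(\rho,u)+e^{-t}\Phi(\rho_t)\qquad(0\le s\le t).
\end{equation}
Optimal pairs give equality, and their time shifts are optimal.

\subsection{Main results}\label{sub:main}

With all its terms, the optimality system on $(0,\infty)\times\R^d$ is
\begin{equation}\label{eq:system}
\begin{aligned}
-\partial_t\varphi&=a\Delta\varphi+\tfrac12|\nabla\varphi|^2+b\cdot\nabla\varphi+f-\varphi,\\
\partial_t\psi&=a\Delta\psi+\tfrac12|\nabla\psi|^2-b\cdot\nabla\psi+f-\varphi-2a\dv b,
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:coupling}
a=m\rho^{m-1}=k(\varphi+\psi)_+,\qquad f(t,x)=F(\rho_t,x).
\end{equation}

\begin{theorem}\label{thm:main}
There is $\alpha\in(0,1)$, depending only on $d$ and $m$, with the following property. Let Assumption \ref{ass} hold and let $\mu\in\cD(\cE)$. Then an optimal pair starting from $\mu$ exists, and every such pair $(\rho,u)$ satisfies:
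\begin{enumerate}[(a)]
\item For all $t,\tau>0$,
\[
\|\rho_t\|_\infty\le C\min(t,1)^{-\frac d{d(m-1)+2}},\qquad \|\rho^{m-1}\|_{C^\alpha([\tau,\infty)\times\R^d)}\le C_\tau .
\]
Here $C$ depends only on $d$, $m$, $\|F\|_\infty$ and $\|b\|_{C^1}$, and $C_\tau$ only on these and $\tau$.
\item There are $\varphi,\psi$, belonging to $C^\alpha([\tau,T]\times\R^d)$ for all $0<\tau<T$ and with $\varphi$ bounded, such that \eqref{eq:coupling} holds everywhere and both equations in \eqref{eq:system} hold in the viscosity sense.
\item In the open set $\Omega=\{t>0,\ \rho>0\}$ the functions $\rho,\varphi,\psi$ are $C^{1,2}$, the system holds classically, and $u=\nabla\varphi$ almost everywhere.
\item If $\mu$ is bounded and supported in $B_{r}$, then $\rho_t$ is supported in $B_{r+C'(1+t)}$, where $C'$ depends on the same data as $C$ and on $\|\mu\|_\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:value}
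In the setting of Theorem \ref{thm:main}, for every $t>0$ and every $\xi\in C_c^\infty(\{\rho_t>0\};\R^d)$,
\[
\Phi(\rho_t-s\dv\xi)=\Phi(\rho_t)+s\int\nabla\varphi_t\cdot\xi\,\dd x+O(s^2)\qquad\text{as }s\to0 .
\]
With $\otgrad\Phi(\rho_t)=\nabla\varphi_t$ understood in this sense, and $\otgrad\cE(\rho_t)=\nabla U'(\rho_t)-b$, equation \eqref{eq:HJ} holds at $\rho_t$ for a.e.\ $t>0$.
\end{corollary}

\begin{remark}
For $h=0$ and $V=0$ the optimal trajectory solves the porous medium equation. The Barenblatt solutions then show that the power of $t$ in (a) is sharp and that $\rho^{m-1}$ need not be $C^1$. For $d\ge2$, focusing solutions show that it need not be Lipschitz, see \cite{AG93,Va07}. Optimality is essential: a constant curve with $\int\rho|\nabla U'(\rho)|^2<\infty$ is admissible, and can be unbounded when $d\ge2$.
\end{remark}

\section{Preliminary results}\label{sec:prelim}

In this section $a\ge0$ is an arbitrary continuous function, and no constant depends on its modulus of continuity unless stated. Section \ref{sub:known} recalls uniformly parabolic estimates, Section \ref{sub:hopflax} proves the Hopf--Lax inequality, and Section \ref{sub:barriers} derives pointwise bounds.

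\subsection{Uniformly parabolic estimates}\label{sub:known}

Besides the De Giorgi--Nash, Schauder and classical solvability theories \cite{LSU68,Li96}, we use the following facts.

\begin{enumerate}[(F1)]
\item Given $0<\lambda\le\Lambda$ and $\delta\in(0,1)$, there is $\vartheta>0$ with this property. Let $v\in C^{1,2}(Q_4)$ be nonnegative, and suppose that on $\{v<\delta\}$ we have $\lambda\le a\le\Lambda$ and $\partial_tv\ge a\Delta v-|\nabla v|^2-\vartheta$. If $|\{v\ge\delta\}\cap((-10,-8)\times B_3)|\ge\delta$, then $v\ge\vartheta$ on $\{-1\}\times\overline B_1$.

This is the Krylov--Safonov weak Harnack inequality \cite{KS80,IS13} for $1-e^{-\min(v,\delta)/\lambda}$, a viscosity supersolution of Pucci's equation with right-hand side $-\vartheta/\lambda$.

\item If $\lambda\le a\le\Lambda$, $\osc v\le K$ and $|\partial_tv-a\Delta v|\le K(1+|\nabla v|^2)$, then $v$ satisfies a H\"older estimate away from the parabolic boundary, depending only on $d,\lambda,\Lambda,K$. It holds up to an initial time at which $v\equiv0$. If $a$ is H\"older, then $\nabla v$ satisfies an interior H\"older estimate, depending also on the H\"older norm of $a$.

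The first part follows from the weak Harnack inequality by the same exponential substitution. The second follows from the $W^{1,2}_q$ estimates, the quadratic term being absorbed by interpolation on cylinders where $\osc v$ is small; see \cite{Li96}.

\item (Krylov--Tso \cite{Ts85}.) If $v\in C^{1,2}(\overline{Q^-})$ is nonpositive on the parabolic boundary and $M=\max v>0$, then $M^{d+1}\le C_d\iint_\Gamma\partial_tv\,|\det D^2v|$, where $\Gamma=\{v>0,\ |\nabla v|\le M,\ \partial_tv\ge0,\ D^2v\le0\}$.
\end{enumerate}

The point of the next lemma is its polynomial dependence on the ellipticity.

\begin{lemma}\label{lem:thick}
Let $v\in C^{1,2}(\overline{Q^-})$ with $v\le K$ and $v(0,0)\ge\frac14$. Suppose that on $\{v>0\}$ we have $\lambda\le a\le K$ and $\partial_tv\le a\Delta v+K(1+|\nabla v|^2)$. Then $|\{v>0\}|\ge c\lambda^d$, with $c=c(d,K)>0$.
\end{lemma}

\begin{proof}
Apply (F3) to $w=v-K(|x|^2-t)$. On $\Gamma$ we have $v>0$ and $|\nabla v|\le3K$, so that $\partial_tw+a|\Delta w|\le C$. Hence $\partial_tw\,|\det D^2w|\le C\lambda^{-d}$ there.
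\end{proof}

\subsection{A Hopf--Lax inequality with rough viscosity}\label{sub:hopflax}

If $\partial_tv\ge\frac14|\nabla v|^2$, then $v(s,y)\le v(t,x)+|x-y|^2/(t-s)$ for $s<t$. A viscosity destroys this inequality. After doubling the cost, however, it can do so only on a set whose measure is controlled by $\iint a$.

\begin{lemma}\label{lem:hopflax}
Let $D$ be an open cylinder, and let $v\in C^{1,2}(D)$ satisfy $\osc_Dv<2$ and
\[
\partial_tv\ge a\Delta v+\tfrac14|\nabla v|^2 .
\]
Let $r>0$ and $\ell<\ell'$. Let $E$ be a measurable set such that every $(s,y)\in E$ satisfies $[s,s+r^2]\times\overline B_r(y)\subset D$, $v(s,y)>\ell'$, and
\[
v(t,x)+\frac{2|x-y|^2}{t-s}\le\ell\qquad\text{for some }(t,x)\in(s,s+r^2]\times B_r(y).
\]
Then
\begin{equation}\label{eq:hopflax}
(\ell'-\ell)\,|E|\le4d\iint_{D\cap\{\ell-4da<v<\ell'\}}a .
\end{equation}
\end{lemma}

\begin{proof}
For $(s,y)\in E$ and $0<\sigma\le r^2$ put
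\[
Z(\sigma,s,y)=\min_{x\in\overline B_r(y)}\Big\{v(s+\sigma,x)+\frac{2|x-y|^2}\sigma\Big\}.
\]
This is locally Lipschitz in $\sigma$, tends to $v(s,y)>\ell'$ as $\sigma\downarrow0$, and takes a value at most $\ell$. Therefore
\begin{equation}\label{eq:drop}
\ell'-\ell\le\int_0^{r^2}G(\sigma,s,y)\,\dd\sigma,\qquad G:=(-\partial_\sigma Z)_+\mathbf 1_{\{\ell<Z<\ell'\}} .
\end{equation}
Since $\osc v<2$, any minimizer $x$ is interior. At $(s+\sigma,x)$ we thus have
\[
y=x+\tfrac\sigma4\nabla v,\qquad I+\tfrac\sigma4D^2v\ge0,\qquad Z=v+\tfrac\sigma8|\nabla v|^2 .
\]
The expression being minimized, with this $x$ frozen, touches $Z$ from above as a function of $\sigma$. Hence, wherever $\partial_\sigma Z$ exists,
\[
\partial_\sigma Z=\partial_tv-\tfrac18|\nabla v|^2\ge a\Delta v+\tfrac18|\nabla v|^2 .
\]
Suppose that $G>0$. Then $\Delta v<0$ and $G\le a|\Delta v|$. Also $\sigma|\Delta v|\le4d$, and so $0\le Z-v<\sigma a|\Delta v|\le4da$. Consequently $x\in\Gamma(\sigma,s+\sigma)$, where
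\[
\Gamma(\sigma,t)=\big\{x:(t,x)\in D,\ I+\tfrac\sigma4D^2v\ge0,\ \Delta v<0,\ \ell-4da<v<\ell'\big\}.
\]
On this set the map $x\mapsto x+\frac\sigma4\nabla v(t,x)$ has Jacobian at most $(1+\frac{\sigma}{4d}\Delta v)^d\le1$, by the arithmetic--geometric mean inequality. For fixed $\sigma$ and $s$, the area formula gives
\[
\int_{\{y:(s,y)\in E\}}G(\sigma,s,y)\,\dd y\le\int_{\Gamma(\sigma,s+\sigma)}(a|\Delta v|)(s+\sigma,x)\,\dd x .
\]
Integrate in $s$ and $\sigma$, and substitute $t=s+\sigma$. For fixed $(t,x)$, the condition $x\in\Gamma(\sigma,t)$ forces $\sigma\le4d/|\Delta v(t,x)|$. The integration in $\sigma$ thus cancels the factor $|\Delta v|$, and \eqref{eq:drop} yields \eqref{eq:hopflax}.
\end{proof}

\subsection{Pointwise bounds for a single equation}\label{sub:barriers}

We call $v\in C^{1,2}$ an \emph{$\omega$-solution} with viscosity $a$ if
\[
\big|\partial_tv-a\Delta v-\tfrac12|\nabla v|^2\big|\le\omega(1+|\nabla v|).
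\]
For $\omega\le\frac14$, which we assume in this subsection, it follows that
\begin{equation}\label{eq:twosided}
a\Delta v+\tfrac14|\nabla v|^2-2\omega\le\partial_tv\le a\Delta v+|\nabla v|^2+2\omega .
\end{equation}
In particular $v+2\omega t$ satisfies the differential inequality of Lemma \ref{lem:hopflax}. From here to the end of Section \ref{sec:holder} we set $\Lambda=10k$, and constants may depend on $d$ and $m$ without mention.

\begin{lemma}[Persistence]\label{lem:persist}
Given $\vartheta\in(0,1)$ and $T>0$, there is $\kappa>0$ such that the following holds for small $\omega$. Let $0\le v\le1$ be an $\omega$-solution in $[0,T']\times\overline B_1$, with $T'\le T$ and $a\le\Lambda$. Let $w$ be $v$ or $1-v$. If $w\ge\vartheta$ on $\{0\}\times\overline B_1$, then $w\ge\kappa$ on $[0,T']\times B_{1/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:twosided}, $\partial_tw\ge a\Delta w-|\nabla w|^2-2\omega$. Let $y=1-|x|^2$ and $\chi=\vartheta e^{-Kt}y^2-3\omega t$. We have $-\Delta y^2=(4d+8)y-8\le(d+2)^2y^2$ and $|\nabla y^2|^2\le16y^2$. For $K=16+\Lambda(d+2)^2$ this gives $\partial_t\chi\le a\Delta\chi-|\nabla\chi|^2-3\omega$. Taking $\omega>0$, the minimum of $w-\chi$ is therefore attained on the parabolic boundary, where it is nonnegative.
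\end{proof}

\begin{lemma}[Spreading]\label{lem:spread}
Given $\eta\in(0,1)$, there are $T\ge64$, $\bar r\ge8$ and $\vartheta\in(0,\eta)$ such that the following holds for small $\omega$. Let $v\ge-1$ be an $\omega$-solution in $[0,T+32]\times\overline B_{\bar r}$ with $a\le k(v_++\vartheta)$. If $v\ge\eta$ on $\{0\}\times B_\eta$, then $v\ge\vartheta$ on $[T-32,T+32]\times B_8$.
\end{lemma}

\begin{proof}
We use a Barenblatt-type profile with a steep negative tail. Put $N=2dk+1$ and
\[
\beta(t)=\beta_0(1+t)^{\frac1{1+4N}},\quad G(y)=1-y-N^2(y-1)_+^3,\quad \chi=4\beta'(t)\,G(y),\quad y=\frac{|x|^2}{\beta(t)} .
\]
Then $\Delta\chi\le0$ and $\beta''=-4N\beta'^2/\beta$. After division by $16\beta'^2/\beta$, the inequality
\begin{equation}\label{eq:barrier}
\partial_t\chi<k\chi_+\Delta\chi+\tfrac14|\nabla\chi|^2
\end{equation}
reads $-NG+\frac14y|G'|<-2dkG_++y|G'|^2$. For $y\le1$ this is $0<1-y+\frac34y$. For $y=1+z>1$ we have $-G\le z|G'|$ and $|G'|=1+3N^2z^2\ge2Nz$, so the left side is at most $\frac34y|G'|^2$. Thus \eqref{eq:barrier} holds everywhere.

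Choose $\beta_0$ so small that $\chi(0,\cdot)<\eta$ everywhere and $\chi(0,\cdot)<-1$ outside $B_\eta$. Choose $T$ with $\beta(T-32)\ge128$, and then $\bar r$ such that $\chi<-1$ on $[0,T+32]\times\partial B_{\bar r}$. For $\vartheta$ and $\omega$ small, compactness gives $\chi\ge\vartheta$ on the target set and
\[
\partial_t\chi<k(\chi_++\vartheta)\Delta\chi+\tfrac14|\nabla\chi|^2-2\omega
\]
on the whole cylinder. At a first point of contact between $v$ and $\chi$ we would have $a\le k(\chi_++\vartheta)$, in contradiction with \eqref{eq:twosided}. Hence $v>\chi$.
\end{proof}

\begin{lemma}[Nondegenerate top]\label{lem:top}
Given $c\in(0,1)$, there is $\vartheta>0$ such that the following holds for small $\omega$. Let $0\le v\le1$ be an $\omega$-solution in $Q_4$ with $a\le\Lambda$, and with $a\ge kc/2$ on $\{v\ge1-c/2\}$. Then either $v\ge\frac18$ on $\{-9\}\times\overline B_1$, or $v\le1-\vartheta$ on $\{-1\}\times\overline B_1$.
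\end{lemma}

\begin{proof}
Suppose that $v(-9,x)<\frac18$ for some $x\in\overline B_1$. Let $D=(-10,-8)\times B_3$ and
\[
\Pi=\{(s,y):-10<s<-9,\ 16|x-y|^2\le-9-s\}.
\]
Apply Lemma \ref{lem:hopflax} to $v+2\omega t$, with $r=1$, $\ell=\frac14$, $\ell'=\frac38$ and $E=\Pi\cap\{v>\frac12\}$. If $20\omega\le\frac18$, it gives $|E|\le32d\Lambda\,|D\cap\{v\le\frac12\}|$. Hence $|D\cap\{v\le\frac12\}|\ge|\Pi|/(1+32d\Lambda)$. Now apply (F1) to $1-v$, with $\delta$ the smaller of this number and $c/2$.
\end{proof}

\section{The H\"older estimate}\label{sec:holder}

In this section we prove a H\"older estimate for classical solutions of a regularized system, uniformly in the regularization.

Let $A_1$ be the convolution of $s\mapsto k\max(1,s)$ with an even mollifier supported in $(-1,1)$, and let $A_\eps(s)=\eps A_1(s/\eps)$. Then $A_\eps$ is smooth and nondecreasing, equals $k\eps$ for $s\le0$ and $ks$ for $s\ge2\eps$, and
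\begin{equation}\label{eq:A}
k\max(\eps,s)\le A_\eps(s)\le k(\eps+s_+).
\end{equation}
Let $R_0(s)=(ks_+/m)^{1/(2k)}$, so that \eqref{eq:coupling} says $\rho=R_0(\varphi+\psi)$. Define the increasing bijection $R_\eps:\R\to(0,\infty)$ by
\[
R_\eps'=\frac{R_\eps}{2A_\eps},\qquad R_\eps=R_0\ \text{ on }[2\eps,\infty).
\]
By \eqref{eq:A} we have $R_\eps\ge R_0$. Moreover $R_\eps\to R_0$ uniformly as $\eps\to0$, and $R_\eps(s)\le R_0(2\eps)e^{s/(2k\eps)}$ for $s\le0$.

\begin{definition}\label{def:class}
For $\varphi,\psi\in C^{1,2}$ write
\[
p=\varphi+\psi,\qquad\theta=\psi-\varphi,\qquad a=A_\eps(p),\qquad\rho=R_\eps(p).
\]
We say that $(\varphi,\psi)\in\cS(\eps,\omega)$ if $\psi$ is an $\omega$-solution with viscosity $a$, the same is true of $\varphi$ after reversing time, and
\begin{equation}\label{eq:cont}
\partial_t\rho=\dv\big(\rho(\tfrac12\nabla\theta-b)\big)\qquad\text{for some $C^1$ field with }|b|\le\omega .
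\end{equation}
\end{definition}

The class is invariant under reversing time and exchanging $\varphi$ with $\psi$. It is also invariant under $(\varphi,\psi)\mapsto(\varphi+c,\psi-c)$. For $0<r\le M$, the intrinsic rescaling
\begin{equation}\label{eq:scaling}
(\varphi,\psi)\mapsto M^{-1}(\varphi,\psi)\big(t_0+r^2t/M,\ x_0+rx\big)
\end{equation}
maps $\cS(\eps,\omega)$ into $\cS(\eps/M,\omega r/M)$.

\begin{theorem}\label{thm:holder}
There is $\alpha=\alpha(d,m)\in(0,1)$ with the following property. If $0<\eps\le1$, $(\varphi,\psi)\in\cS(\eps,\omega)$ in $Q_{2r}$ and $|\varphi|,|\psi|\le N$, then the $C^\alpha(Q_r)$ norms of $\varphi$ and $\psi$ are bounded in terms of $d,m,\omega,N$ and $r$ only.
\end{theorem}

The strategy is to normalize $0\le\psi\le1$ and reduce the oscillation of $\psi$. Lemma \ref{lem:top} does so when the viscosity is nondegenerate near the top of $\psi$. Otherwise, if $\psi$ or $\varphi+1$ is bounded below by a small positive constant on some small ball, Lemma \ref{lem:spread} applies. In the remaining case both functions are small at a dense set of points, and we have to exclude thin peaks of $\psi$. We begin with this case, which is where the system is used rather than the separate equations.

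\begin{lemma}\label{lem:gain}
There is $\gamma\in(0,\frac1{d+1}]$ with the following property. Let $(\varphi,\psi)\in\cS(\eps,1)$ in $Q_4$, with $\eps\le1$, $p\le2$, $\osc\varphi\le1$ and $\osc\psi\le1$. Then, for $2\le r<r'\le3$,
\[
\iint_{Q_r}p_+\le\frac C{(r'-r)^2}\,N^{1+\gamma},\qquad N:=|\{p>-\tfrac14\}\cap Q_{r'}|+e^{-1/(8k\eps)} .
\]
\end{lemma}

\begin{proof}
The bounds on $R_\eps$ give $\iint_{Q_{r'}}\rho\le CN$. Let $0\le\zeta\le1$ be a cutoff equal to $1$ on $Q_r$ and compactly supported in $Q_{r'}$, with $1+|\nabla\zeta|^2+|\partial_t\zeta|\le K:=C(r'-r)^{-2}$. After subtracting a constant, $|\theta|\le1$. Adding the equations for $\varphi$ and $\psi$ gives
\[
\big|\partial_t\theta-a\Delta p-\tfrac14|\nabla p|^2-\tfrac14|\nabla\theta|^2\big|\le2+|\nabla p|+|\nabla\theta| .
\]
We insert this and \eqref{eq:cont} into $\iint\partial_t(\zeta^2\rho\theta)=0$ and integrate by parts. The term containing $\partial_t\rho$ produces $-\frac12\zeta^2\rho|\nabla\theta|^2$. Since $\nabla(\rho a)=\rho(\frac12+A_\eps'(p))\nabla p$, the term containing $\Delta p$ produces $-\zeta^2\rho(\frac12+A_\eps'(p))|\nabla p|^2$. Both quadratic terms therefore end up with the same sign:
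\begin{multline*}
\iint\zeta^2\rho\Big[\big(\tfrac14+A_\eps'(p)\big)|\nabla p|^2+\tfrac14|\nabla\theta|^2\Big]\\
\le C\iint\rho\Big[\zeta(\zeta+|\nabla\zeta|)(1+|\nabla p|+|\nabla\theta|)+|\partial_t\zeta|\Big].
\end{multline*}
Young's inequality, followed by \eqref{eq:cont} tested with $\zeta^2$, gives
\[
\iint\zeta^2\rho\,(|\nabla p|^2+|\nabla\theta|^2)+\sup_t\int\zeta^2\rho\le CKN .
\]
Let $g=p_+^{1+1/(4k)}$. As $\rho\ge R_0(p)$ and $p\le2$, we have $g^2\le C\rho$ and $|\nabla g|^2\le C\rho|\nabla p|^2$. With $q=(1+\frac1{4k})(2+\frac4d)$, the parabolic Sobolev inequality yields
\[
\iint_{Q_r}p_+^q\le C\Big(\iint|\nabla(\zeta g)|^2\Big)\Big(\sup_t\int\zeta^2g^2\Big)^{2/d}\le C(KN)^{1+2/d}.
\]
The set $\{p>0\}\cap Q_r$ has measure at most $N$, so H\"older's inequality gives $\iint_{Q_r}p_+\le CKN^{1+2/(dq)}$. Since $N\le C$, we may take $\gamma=\min(\frac2{dq},\frac1{d+1})$.
\end{proof}

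\begin{proposition}\label{prop:peaks}
There is $\eta\in(0,\frac18)$ with the following property. Let $(\varphi,\psi)\in\cS(\eps,\omega)$ in $Q_4$, with $\eps\le\eta$, $32\omega\le\eta$ and
\[
0\le\psi\le1,\qquad\varphi\le\eta,\qquad\osc\varphi\le1 .
\]
Suppose that every set $\{t\}\times B_\eta(y)\subset Q_4$ contains a point where $\psi\le\eta$ and a point where $\varphi+1\le\eta$. Then $\psi\le\frac34$ in $Q_1$.
\end{proposition}

\begin{proof}
Put $v=\psi+2\omega t$, $\tilde v=\varphi+1-2\omega t$ and $w=\max(v,\tilde v)$. Lemma \ref{lem:hopflax} applies to $v$, and to $\tilde v$ with time reversed. We have $p\le\psi+\eta$, $p\le\varphi+1$, $p=v+\tilde v-1$ and $|2\omega t|\le\eta$. Hence
\begin{equation}\label{eq:aw}
a\le k\big(\min(v,\tilde v)_++3\eta\big),\qquad\{p>-\tfrac14\}\subset\{w>\tfrac38\}.
\end{equation}
Set $\ell_j=\frac38-2^{-j-3}$, $r_j=2+2^{-j}$ and $Y_j=|\{w>\ell_j\}\cap Q_{r_j}|$.

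\step{Step 1: $Y_0$ is small.} For each $(s,y)\in Q_3$ there is $x\in B_\eta(y)$ with $v(s+1,x)+2|x-y|^2\le4\eta$. Let $I$ be the largest integer with $2^{-I-1}\ge4\eta$. For $2\le i\le I$, apply Lemma \ref{lem:hopflax} with $D=Q_4$, $r=1$, $\ell=2^{-i-1}$ and $\ell'=2^{-i}$. By \eqref{eq:aw},
\[
|\{v>\tfrac14\}\cap Q_3|\le8dk\iint_{Q_4}2^i\big(v_+\mathbf 1_{\{v<2^{-i}\}}+3\eta\big).
\]
The sum of the integrands over $i$ is at most $3$. The same argument applies to $\tilde v$. Hence $Y_0\le C/(I-1)$, which tends to $0$ with $\eta$.

\step{Step 2: the recursion.} Let $\delta_j=\frac12(\ell_{j+1}-\ell_j)=2^{-j-5}$, $r=2^{-j-2}$ and $D=Q_{r_j-r}$. For $(s,y)\in Q_{r_{j+1}}$, the paraboloid
\[
\{(t,x):0<t-s\le r^2,\ 2|x-y|^2\le\delta_j(t-s)\}
\]
lies in $D$ and has measure at least $c_04^{-j(d+1)}$, with $c_0=c_0(d)>0$. Suppose that
\begin{equation}\label{eq:conditions}
Y_j<c_04^{-j(d+1)},\qquad4dk\eps\le\delta_j .
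\end{equation}
Then each such paraboloid contains a point where $v\le\ell_j$. Lemma \ref{lem:hopflax}, with $\ell=\ell_j+\delta_j$ and $\ell'=\ell_{j+1}$, gives
\[
\delta_j\,|\{v>\ell_{j+1}\}\cap Q_{r_{j+1}}|\le4d\iint_{D\cap\{v+4da>\ell_j+\delta_j\}}a .
\]
Where $w\le\ell_j$ we have $p<0$, hence $a=k\eps$. By \eqref{eq:conditions}, the domain of integration is thus contained in $\{w>\ell_j\}$, and the right side is at most $4dk(\eps Y_j+\iint_Dp_+)$. We argue in the same way for $\tilde v$, and use Lemma \ref{lem:gain} with \eqref{eq:aw}. Under \eqref{eq:conditions} this gives
\begin{equation}\label{eq:recursion}
Y_{j+1}\le C8^j\Big(\eps Y_j+\big(Y_j+e^{-1/(8k\eps)}\big)^{1+\gamma}\Big).
\end{equation}

\step{Step 3: iteration down to $\eps^{d+1}$.} Let $B=8^{1/\gamma}\ge8^{d+1}$ and $y_j=y_0B^{-j}$, with $y_0\in(0,1)$ a small constant depending only on $d$ and $m$. Take $\eta$ so small that $Y_0\le y_0$, and that $e^{-1/(8k\eps)}\le\eps^{d+1}$ for all $\eps\le\eta$.

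Suppose that $Y_j\le y_j$ and $\eps^{d+1}\le y_j$. Then $\eps\le y_0^{1/(d+1)}8^{-j}$, so \eqref{eq:conditions} holds if $y_0$ is small. Also $\eps\le y_j^\gamma$, and \eqref{eq:recursion} gives
\[
Y_{j+1}\le C8^jy_j^{1+\gamma}=Cy_0^\gamma\,y_j\le y_{j+1},
\]
again if $y_0$ is small. At the first $j$ with $y_j<\eps^{d+1}$ we conclude that
\begin{equation}\label{eq:tiny}
|\{\psi>\tfrac12\}\cap Q_2|\le|\{w>\tfrac38\}\cap Q_2|\le\eps^{d+1}.
\end{equation}

\step{Step 4: conclusion.} Suppose that $\psi(z)>\frac34$ at some $z\in Q_1$. Lemma \ref{lem:thick}, applied to $\psi-\frac12$ in $z+Q^-\subset Q_2$ with $\lambda=k\eps$, bounds the left side of \eqref{eq:tiny} from below by $c\eps^d$. This is impossible if $\eta<c$.
\end{proof}

\begin{proposition}\label{prop:osc}
There are $r^*\ge4$, $\omega^*\in(0,1)$ and $\kappa\in(0,\frac12]$ with the following property. Let $(\varphi,\psi)\in\cS(\eps,\omega^*)$ in $Q_{r^*}$, with $\eps\le4$, $p\le6$, $\osc\varphi\le1$ and $\osc\psi\le1$. Then both oscillations are at most $1-\kappa$ on $Q_{1/2}$.
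\end{proposition}

\begin{proof}
By the symmetries of the class it suffices to treat $\psi$, and we may assume $0\le\psi\le1$. Note that $a\le\Lambda$. Take $\eta$ from Proposition \ref{prop:peaks}, then $T,\bar r,\vartheta$ from Lemma \ref{lem:spread}, and put $c=\vartheta/2$ and $r^*=\bar r+2T$. We take $\omega^*$ small enough for the finitely many applications below. In each case we show that $\psi$ or $1-\psi$ is bounded below on $Q_{1/2}$ by a positive constant.

\step{Case 1: $\eps>c$ or $\sup\varphi>c$.} In the first situation $a\ge kc$. In the second $\varphi>c-1$ everywhere, so $p\ge c/2$ on $\{\psi\ge1-c/2\}$. Either way Lemma \ref{lem:top} applies to $\psi$ in $Q_4$, and Lemma \ref{lem:persist} gives the claim.

\medskip
From now on $\eps\le c$ and $\varphi\le c$, so that
\[
a\le k(\psi+\vartheta)\qquad\text{and}\qquad a\le k\big((\varphi+1)_++\vartheta\big).
\]
Let $Q'$ and $Q''$ be the translates of $Q_4$ centered at $x=0$ and at the times $-T$ and $-2T$.

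\step{Case 2: $\psi>\eta$ on some $\{t\}\times B_\eta(y)\subset Q'$.} Lemma \ref{lem:spread} gives $\psi\ge\vartheta$ on $Q_1$.

\step{Case 3: $\varphi+1>\eta$ on some $\{t\}\times B_\eta(y)\subset Q'$.} Then $\varphi+1\ge-1$ everywhere. Lemma \ref{lem:spread}, with time reversed, gives $\varphi+1\ge2c$ on $Q''$. Hence $p\ge c$ on $Q''\cap\{\psi\ge1-c/2\}$. We apply Lemma \ref{lem:top} to $\psi$ in $Q''$, and then Lemma \ref{lem:persist} over a time at most $2T+10$.

\step{Case 4: none of the above.} Proposition \ref{prop:peaks} applies in $Q'$ and gives $\psi\le\frac34$ on $\{-T\}\times\overline B_1$. Lemma \ref{lem:persist} again gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
Fix $z_0\in Q_r$. Let $M_j=(1-\kappa)^j(2N+1)$ and $r_j=(4r^*)^{-j}r_0$, where $r_0\le1$ satisfies $r^*r_0\le r$ and $\omega r_0\le\omega^*$. Let $D_j$ be the cylinder that corresponds to $Q_{r^*}$ under \eqref{eq:scaling} with parameters $z_0,r_j,M_j$. The rescaled pair lies in $\cS(\eps/M_j,\omega^*)$, and $D_{j+1}$ corresponds to a subset of $Q_{1/2}$.

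Put $H=\max(\eps,p(z_0))\in(0,M_0]$, and let $J\ge1$ be the first index with $H>4M_J$. If $j<J$ and both oscillations on $D_j$ are at most $M_j$, then the rescaled pair satisfies the hypotheses of Proposition \ref{prop:osc}. By induction, both oscillations on $D_j$ are at most $M_j$ for all $j\le J$.

At the index $J$ we have $4<H/M_J\le8$. By \eqref{eq:A}, the rescaled viscosity lies in $[2k,20k]$, so (F2) applies to both rescaled functions, with an exponent $\alpha'(d,m)$. Choose $\alpha\le\alpha'$ with $1-\kappa\le(4r^*)^{-\alpha}$, so that $M_j\le Cr_j^\alpha$. Since $D_j\supset z_0+Q_{r_j/\sqrt{M_0}}$, the oscillations on $z_0+Q_s$ are at most $Cs^\alpha$ for $r_J/\sqrt{M_0}\le s\le r$. For smaller $s$ they are at most $CM_J(s/r_J)^{\alpha'}\le Cs^\alpha$.
\end{proof}

\section{The regularity of optimal trajectories}\label{sec:optimal}

To apply Theorem \ref{thm:holder} we must approximate a given optimizer by classical solutions of the regularized system. In Section \ref{sub:regularized} we show that, on a torus, every competitor is matched or beaten by such a solution. Section \ref{sub:bounds} gives uniform bounds, and in Section \ref{sub:proofs} we pass to the limit.

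\subsection{The regularized problem}\label{sub:regularized}

For $\eps\in(0,1]$ define $P_\eps$ by $P_\eps(0)=0$ and $P_\eps'\circ R_\eps=A_\eps$. It is smooth and convex on $[0,\infty)$ and linear near $0$. Moreover $P_\eps'(s)=ms^{m-1}$ for $s\ge R_0(2\eps)$, and $P'_\eps\to ms^{m-1}$ uniformly as $\eps\to0$.

Fix $L\ge1$, $T>0$ and $K_0\ge1$, and let $\bT_L=\R^d/L\mathbb Z^d$. In this subsection and the next, $b$ is a smooth field on $\bT_L$ with $|b|+|\dv b|\le K_0$. The reward $g(t,\cdot)$ is defined on probability densities on $\bT_L$ and is continuous in $t$. Its flat derivative $G(t,\rho,x)$ is bounded by $K_0$ and jointly H\"older, with the $L^1$ distance on densities. We consider
\begin{equation}\label{eq:regularized}
J(\rho,u)=\int_0^Te^{-t}\Big(g(t,\rho_t)-\frac12\int_{\bT_L}\rho|u|^2\Big)\dd t,\qquad\partial_t\rho=\Delta P_\eps(\rho)-\dv(\rho(u+b)).
\end{equation}
A \emph{competitor} is a weak solution $(\hat\rho,\hat u)$ with finite cost such that $\hat\rho\geq0$ and $\nabla\hat\rho$ are bounded, and $\hat\rho_0$ is a smooth positive probability density.

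\begin{proposition}\label{prop:classical}
For every competitor $(\hat\rho,\hat u)$ there are $\varphi,\psi$, continuous on $[0,T]\times\bT_L$ and $C^{1,2}$ for $0<t<T$, with $|\varphi|\le K_0$ and the following properties. With
\[
\rho=R_\eps(\varphi+\psi),\qquad a=A_\eps(\varphi+\psi),\qquad f=G(t,\rho_t,x),
\]
the system \eqref{eq:system} holds, $(\rho,\nabla\varphi)$ solves the equation in \eqref{eq:regularized}, $\rho_0=\hat\rho_0$, and $J(\rho,\nabla\varphi)\ge J(\hat\rho,\hat u)$.
\end{proposition}

\begin{proof}
In Steps 1--4 constants may depend on all the data, but not on $n$.

\step{Step 1: truncation.} Let $S>\sup\hat\rho+1$, to be fixed in Step 5. Choose $\sigma\in C^\infty([0,S])$, positive on $(0,S)$, with $\sigma(s)=s$ on $[0,S-1]$ and $\sigma(S)=0$. In \eqref{eq:regularized}, replace $\rho|u|^2$ by $\sigma(\rho)|u|^2$ and $\rho(u+b)$ by $\sigma(\rho)(u+b)$. We maximize $J$ over weak solutions $\rho\in L^2_tH^1_x$ with $0\le\rho\le S$ and $\rho_0=\hat\rho_0$. The competitor belongs to this class, with the same value.

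Along a maximizing sequence, $\sqrt{\sigma(\rho)}\,u$ is bounded in $L^2$, so $\rho$ is bounded in $L^2_tH^1_x\cap H^1_tH^{-1}_x$ and compact in $L^2$. Hence a maximizer $(\bar\rho,\bar u)$ exists.

\step{Step 2: an exact increment formula.} For a second pair $(\rho,u)$, let $[P]$, $[\sigma]$ and $[g]$ be the averages of $P_\eps'$, $\sigma'$ and $G$ along the segment from $\bar\rho$ to $\rho$. Let $\varphi$ be smooth with $\varphi(T)=0$. We test the difference of the two state equations with $e^{-t}\varphi$ and complete the squares:
\begin{equation}\label{eq:increment}
\begin{split}
J(\rho,u)-J(\bar\rho,\bar u)={}&\iint e^{-t}(\rho-\bar\rho)\Big(\partial_t\varphi-\varphi+[P]\Delta\varphi+[\sigma]\big(\tfrac12|\nabla\varphi|^2+b\cdot\nabla\varphi\big)+[g]\Big)\\
&+\frac12\iint e^{-t}\Big(\sigma(\bar\rho)|\bar u-\nabla\varphi|^2-\sigma(\rho)|u-\nabla\varphi|^2\Big).
\end{split}
\end{equation}
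Let $\mathcal K\subset L^2$ be the closed convex set of functions $0\le\rho\le S$ with unit mass at a.e.\ time. For $\rho\in\mathcal K$, let $a_n,s_n,f_n$ be the mollifications at scale $1/n$ of $[P]$, $[\sigma]$ and $[g]-(\rho-\bar\rho)$, extended in time by reflection. The uniformly parabolic problem
\begin{equation}\label{eq:secant}
\partial_t\varphi-\varphi+a_n\Delta\varphi+s_n\big(\tfrac12|\nabla\varphi|^2+b\cdot\nabla\varphi\big)+f_n=0,\qquad\varphi(T)=0,
\end{equation}
has a unique smooth solution. The state equation with control $\nabla\varphi$ and datum $\hat\rho_0$ then has a unique classical solution, which lies in $\mathcal K$ because the constants $0$ and $S$ are solutions. This defines a map $\mathcal K\to\mathcal K$. It is compact by the energy estimate, and continuous by compactness and uniqueness. Schauder's theorem gives a fixed point $\rho_n$, with potential $\varphi_n$.

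\step{Step 3: estimates independent of $n$.} We have $k\eps\le a_n\le C$ and $|\varphi_n|\le K_0+S$. By (F2), $\varphi_n$ is bounded in $C^\beta([0,T]\times\bT_L)$ for some $\beta\in(0,1)$.

Let $\zeta$ be a standard cutoff for a cylinder of radius $r$, with integrals restricted to $0<t<T$. Put
\[
X=\iint\zeta^4|D^2\varphi_n|^2,\qquad Y=\iint\zeta^4|\nabla\varphi_n|^4,\qquad Z=r^{-2}\iint\zeta^2|\nabla\varphi_n|^2 .
\]
As $a_n$ is scalar, we can multiply \eqref{eq:secant} by $\zeta^4\Delta\varphi_n$ without ever differentiating $a_n$. The boundary term at $t=T$ vanishes and the one at $t=0$ has the good sign. This gives $X\le C(Y+Z+r^{d+2})$. Integrating by parts in $Y$, and using that $\varphi_n$ oscillates by at most $Cr^\beta$, gives $Y\le Cr^{2\beta}(X+Z)$. Finally $Z\le Cr^{(d-2)/2}Y^{1/2}$. For small $r$ we deduce $Y\le Cr^{d-2+4\beta}$. Therefore
\begin{equation}\label{eq:morrey}
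\|D^2\varphi_n\|_{L^2}+\|\nabla\varphi_n\|_{L^4}\le C,\qquad\iint_{z+Q_r}|\nabla\varphi_n|^2\le Cr^{d+2\beta}\quad(r\le1).
\end{equation}

Extend $\rho_n$ by $\hat\rho_0$ to negative times. It solves $\partial_t\rho_n=\dv(P_\eps'(\rho_n)\nabla\rho_n-q_n)$, where $q_n$ satisfies the second bound in \eqref{eq:morrey}. On a backward cylinder of radius $r$, compare $\rho_n$ with the solution of the linear equation with the same coefficient and boundary values and with $q_n=0$. By the energy and Poincar\'e inequalities, the difference has mean square at most $Cr^{2\beta}$. By the De Giorgi--Nash theorem, the mean square oscillation $o(r)$ of $\rho_n$ thus satisfies
\[
o(r')\le C(r'/r)^{2\beta'}o(r)+C(r/r')^{d+2}r^{2\beta}\qquad(r'<r)
\]
for some $\beta'>0$. Campanato's iteration shows that the $\rho_n$ are uniformly H\"older on $[0,T]\times\bT_L$.

\step{Step 4: the limit.} Along a subsequence, $\rho_n$ and $\varphi_n$ converge uniformly. Hence the differences between $a_n,s_n,f_n$ and their unmollified versions are bounded and tend to $0$ in $L^2$. By \eqref{eq:increment}, \eqref{eq:secant} and \eqref{eq:morrey},
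\[
0\ge J(\rho_n,\nabla\varphi_n)-J(\bar\rho,\bar u)=\iint e^{-t}\Big((\rho_n-\bar\rho)^2+\tfrac12\sigma(\bar\rho)|\bar u-\nabla\varphi_n|^2\Big)+o(1).
\]
So $\rho:=\bar\rho=\lim\rho_n$ is H\"older, and $\bar u=\nabla\varphi$ where $\sigma(\rho)>0$, with $\varphi=\lim\varphi_n$. The coefficients of \eqref{eq:secant} are now uniformly H\"older. By (F2) and Schauder's estimates, $\varphi$ solves \eqref{eq:secant} classically for $0<t<T$, with coefficients $P_\eps'(\rho)$, $\sigma'(\rho)$ and $f=G(t,\rho_t,x)$, and $D^2\varphi$ is locally H\"older. The maximum principle gives $|\varphi|\le K_0$. Schauder theory for the state equation, first in divergence and then in non-divergence form, gives $\rho\in C^{1,2}$.

\step{Step 5: removing the truncation.} Let $[0,t^*)\subset[0,T)$ be the maximal interval on which $0<\rho<S-1$. There, put $p=R_\eps^{-1}(\rho)$, $\psi=p-\varphi$ and $a=A_\eps(p)$. Since $\nabla P_\eps(\rho)=\frac12\rho\nabla p$, the state equation is \eqref{eq:cont}, that is
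\[
\partial_tp=a(\Delta\psi-\Delta\varphi-2\dv b)+\tfrac12|\nabla\psi|^2-\tfrac12|\nabla\varphi|^2-b\cdot\nabla p .
\]
Subtracting the equation for $\varphi$ gives the second equation in \eqref{eq:system}. As $a\le k(1+K_0+\psi_+)$, the maximum principle and Gronwall's lemma bound $\psi$ from above, and then from below, independently of $S$ and $t^*$. For $S$ large, $\rho$ thus stays in a compact subset of $(0,S-1)$ up to time $T$.
\end{proof}

\subsection{Uniform bounds}\label{sub:bounds}

\begin{lemma}\label{lem:bounds}
Let $\varphi,\psi$ be as in Proposition \ref{prop:classical}, $p=\varphi+\psi$ and $\nu=kd/(1+kd)$. With $C=C(d,m,K_0)$, for $0<t<T$:
\begin{enumerate}[(a)]
\item $p(t,\cdot)\le C\min(t,1)^{-\nu}$;
\item $\min p(t,\cdot)\ge\min p(0,\cdot)-C(1+t)$;
\item $\max(p(t,\cdot)+\zeta)\le\max(p(0,\cdot)+\zeta)+C(1+t)$ for every $\zeta\in C^2(\bT_L)$ with $|\nabla\zeta|,|\Delta\zeta|\le1$.
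\end{enumerate}
\end{lemma}

\begin{proof}
For $T'<T$, let $(t_0,x_0)$ maximize $\min(t,1)^\nu p$ over $[0,T']\times\bT_L$, and put $H=p(t_0,x_0)$. We may assume $t_0>0$ and $H\ge8K_0$. Let $\tau=\frac12\min(t_0,1)$, so that $p\le2H$ on $[t_0-\tau,t_0]$. Viewing $\psi$ as a periodic function, define on $Q^-$
\[
v(t,x)=H^{-1}\psi\big(t_0+\tau t,\ x_0+\sqrt{H\tau}\,x\big)-\tfrac12 .
\]
Then $v\le2$ and $v(0,0)\ge\frac14$. On $\{v>0\}$ we have $p\ge H/4\ge2\eps$, so $a/H\in[k/4,2k]$, and \eqref{eq:system} gives $\partial_tv\le(a/H)\Delta v+C(1+|\nabla v|^2)$. By Lemma \ref{lem:thick}, $|\{v>0\}|\ge c$. At some time, therefore, the mean of $\rho$ over a ball of radius $\sqrt{H\tau}$ is at least $cH^{1/(2k)}$. Since $\rho$ has unit mass per period and $L\ge1$, this mean is at most $C\max(1,(H\tau)^{-d/2})$. Hence $H\tau^\nu\le C$, which proves (a).

By (a) and $\nu<1$, we have $\int_0^t\max a\le C(1+t)$. Evaluating the equation for $\psi$ at a spatial minimum of $\psi$, or at a spatial maximum of $\psi+\zeta$, and using $|\varphi|\le K_0$, gives (b) and (c).
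\end{proof}

\subsection{Proof of the main results}\label{sub:proofs}

We return to the field $b$ of Assumption \ref{ass}. Fix a smooth $0\le\chi\le1$, supported in $(-\frac12,\frac12)^d$ and equal to $1$ near $0$. Let $\chi_L=\chi(\cdot/L)$ and $b_L=\chi_Lb$, and identify $\bT_L$ with $[-\frac L2,\frac L2)^d$. A probability density $\rho$ on $\bT_L$ is sent to $\cP(\R^d)$ by the affine map
\[
\iota_L\rho=\chi_L\rho+\Big(1-\int\chi_L\rho\Big)\delta_0 .
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
We run one construction in two situations. To prove existence, we start from a maximizing sequence and set $\pi=0$. To prove (a)--(d) for a given optimal pair $(\bar\rho,\bar u)$, we start from the constant sequence and use the penalty
\[
\pi(t,\rho)=\sum_{j\ge1}2^{-j}\Big(\int g_j\,\dd(\rho-\bar\rho_t)\Big)^2 ,
\]
where the $g_j$ are $1$-Lipschitz, bounded by $1$, and separate probability measures. Fix also $K\ge1$.

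\step{Step 1: approximation.} Let $\tilde F$ be the flat derivative of $h-\pi(t,\cdot)$. The reward $g=(h-\pi(t,\cdot))\circ\iota_L$ has flat derivative $\chi_L(x)\big(\tilde F(t,\iota_L\rho,x)-\tilde F(t,\iota_L\rho,0)\big)$. Together with $b_L$, it satisfies the hypotheses of Section \ref{sub:regularized}, with $K_0$ depending only on $d$, $\|F\|_\infty$ and $\|b\|_{C^1}$.

Cutting the horizon at time $n$ lowers the value of a pair by at most $e^{-n}\|h\|_\infty$. Lemma \ref{lem:approx}, a diagonal choice and Proposition \ref{prop:classical} therefore give $L_n\to\infty$, $\eps_n\to0$ and solutions $(\varphi_n,\psi_n,\rho_n)$ on $[0,n]\times\bT_{L_n}$ such that
\begin{equation}\label{eq:almost}
\liminf_nJ(\rho_n,\nabla\varphi_n)\ge\Phi(\mu).
\end{equation}
The data $\rho_n(0)$ have the form \eqref{eq:data}, are bounded in $L^m(\bT_{L_n})$, and satisfy $\iota_{L_n}\rho_n(0)\to\mu$. By \eqref{eq:almost}, $\iint e^{-t}\rho_n|\nabla\varphi_n|^2\le C$.

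\step{Step 2: compactness.} By \eqref{eq:data}, $\varphi_n+\psi_n\ge-K$ at time $0$. Lemma \ref{lem:bounds} bounds $\psi_n$ uniformly on each strip $[\tau,T]\times\R^d$ with $\tau>0$. On such a strip $(\varphi_n,\psi_n)\in\cS(\eps_n,\omega)$, with $\omega$ independent of $n$ and $\mu$. By Theorem \ref{thm:holder}, along a subsequence $\varphi_n\to\varphi$ and $\psi_n\to\psi$ locally uniformly in $(0,\infty)\times\R^d$. The $C^\alpha([\tau,T]\times\R^d)$ norms of the limits are bounded in terms of $d,m,K_0,K,\tau,T$. Also $\rho_n\to\rho:=R_0(\varphi+\psi)$ locally uniformly.

Extend $\sqrt{\rho_n}\nabla\varphi_n$ by zero outside $[0,n]\times[-\frac{L_n}2,\frac{L_n}2)^d$. Along a further subsequence it has a weak limit $\Xi$ in $L^2(e^{-t}\dd t\,\dd x)$. Set $u=\Xi/\sqrt\rho$ on $\Omega=\{\rho>0\}$ and $u=0$ elsewhere. Then $(\rho,u)$ solves the equation in \eqref{eq:problem}.

\step{Step 3: the limit is admissible.} By convexity and Lemma \ref{lem:bounds}(a), $P_{\eps_n}(\rho_n)\le C\min(t,1)^{-\nu}\rho_n$. For $\zeta\in C_c^\infty(\R^d)$, $t\le T$ and $n$ large, it follows that
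\[
\Big|\int\zeta\,(\rho_n(t)-\rho_n(0))\Big|\le C_T\big(t^{1-\nu}\|\Delta\zeta\|_\infty+t^{1/2}\|\nabla\zeta\|_\infty\big).
\]
Taking wide cutoffs for $\zeta$ shows that no mass escapes to infinity. Thus $\rho_t$ is a probability density, $\iota_{L_n}\rho_n(t)\to\rho_t$ narrowly and locally uniformly in $t>0$, and $\rho_t\to\mu$ as $t\downarrow0$.

Let $c_n=R_0(2\eps_n)$ and test the state equation with $(U'(\rho_n)-U'(c_n))_+$. The primitive of this nonlinearity lies between $0$ and $U$, so Young's inequality gives
\[
\int_0^T\!\!\int_{\{\rho_n>c_n\}}\rho_n|\nabla U'(\rho_n)|^2\le2\int U(\rho_n(0))+\int_0^T\!\!\int\rho_n|\nabla\varphi_n+b_{L_n}|^2\le C_{T,\mu}.
\]
The left side is a multiple of $\|\nabla\max(\rho_n,c_n)^{m-1/2}\|_{L^2}^2$. Hence $\nabla\rho^{m-1/2}\in L^2((0,T)\times\R^d)$, which gives the second item of Definition \ref{def:adm}. The curve $\rho$ now solves a continuity equation with square integrable velocity, so its second moments stay finite.

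\step{Step 4: the limit is optimal.} By \eqref{eq:almost} and weak lower semicontinuity of the cost,
\[
\cA_{0,\infty}(\rho,u)-\int_0^\infty e^{-t}\pi(t,\rho_t)\,\dd t\ge\Phi(\mu).
\]
So $(\rho,u)$ is optimal, which proves existence. In the second situation the penalty must vanish, so $\rho=\bar\rho$. The control $\frac12(u+\bar u)$ then generates the same curve, and strict convexity of the cost gives $u=\bar u$ a.e.\ in $\Omega$.

\step{Proof of (a).} Take $K=1$. The bound on $\rho_t$ is Lemma \ref{lem:bounds}(a), since $\nu/(2k)=d/(d(m-1)+2)$. Step 2 bounds $m\rho^{m-1}=k(\varphi+\psi)_+$ in $C^\alpha([\tau,\tau+2]\times\R^d)$, independently of $\mu$. Every time shift of $(\rho,u)$ is optimal and starts in $\cD(\cE)$, so the same bound holds on all later intervals.

\step{Proof of (b).} Since $\rho=\bar\rho$, the flat derivative of the penalty at $\iota_{L_n}\rho_n(t)$ tends to $0$. The coefficients of the approximate systems therefore converge locally uniformly to those in \eqref{eq:system}--\eqref{eq:coupling}. Viscosity solutions are stable under such limits.

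\step{Proof of (c).} On compact subsets of $\Omega$ the approximate viscosities are uniformly positive and uniformly H\"older. By (F2), $\nabla\varphi_n$ and $\nabla\psi_n$ are uniformly H\"older there, so $u=\nabla\varphi$. The function $F(\rho_t,x)$ is locally H\"older. Hence $\varphi$ and $\psi$ solve linear, locally uniformly parabolic equations in $\Omega$ with H\"older coefficients and right-hand sides. Schauder theory gives $\varphi,\psi\in C^{1,2}(\Omega)$, and then $\rho\in C^{1,2}(\Omega)$ by \eqref{eq:coupling}.

\step{Proof of (d).} By \eqref{eq:data}, at time $0$ the function $p_n=\varphi_n+\psi_n$ equals $-K$ outside $B_{r+1}$, and is bounded above in terms of $m$ and $\|\mu\|_\infty$. Choose $0\le\zeta\le K$ with $|\nabla\zeta|,|\Delta\zeta|\le1$, equal to $0$ on $B_{r+1}$ and to $K$ outside $B_{r+C_dK}$. For large $n$, Lemma \ref{lem:bounds}(c) gives $p_n(t)+\zeta\le C_1(1+t)$, with $C_1\ge1$ independent of $K$ and $r$. The curve $\bar\rho$ does not depend on $K$. Given $t$, we choose $K=C_1(1+t)$ and find that $\bar\rho_t=0$ outside $B_{r+C_dK}$.
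\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:value}]
Choose $\delta\in(0,t)$ with $[t-\delta,t+\delta]\times\operatorname{supp}\xi\subset\Omega$, and $\zeta\in C_c^\infty(t-\delta,t+\delta)$ with $\zeta(t)=1$. Let $\rho'_\tau=\rho_\tau-s\zeta(\tau)\dv\xi$, and define $u'$ by
\[
\rho'(u'+b)-\nabla(\rho')^m=\rho(u+b)-\nabla\rho^m+s\zeta'\xi .
\]
For small $|s|$ this pair is admissible. It differs from $(\rho,u)$ by $O(s)$, and only on a compact subset of $\Omega$. The computation behind \eqref{eq:increment}, together with $u=\nabla\varphi$ and the first equation in \eqref{eq:system}, gives
\[
\cA_{t_1,t_2}(\rho',u')-\cA_{t_1,t_2}(\rho,u)=-\Big[e^{-\tau}\int\varphi_\tau(\rho'_\tau-\rho_\tau)\Big]_{\tau=t_1}^{\tau=t_2}+O(s^2).
\]
Now use \eqref{eq:DPP} for $(\rho',u')$, and the equality in \eqref{eq:DPP} for $(\rho,u)$. The interval $[t,t+\delta]$ gives the lower bound in the claimed expansion, and $[t-\delta,t]$ gives the upper bound.

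For the last assertion, put $w=\nabla U'(\rho)-b$ and $v=u-w$. Traversing the curve on $[t,t+\delta]$ at $c>0$ times its speed requires the control $cv+w$. Apply \eqref{eq:DPP} to this pair, subtract the equality that holds for $c=1$, divide by $\delta$ and let $\delta\downarrow0$. The map $t\mapsto\Phi(\rho_t)$ is continuous, by that equality. So at every Lebesgue point $t$ of $\|v\|^2$, $\langle v,w\rangle$ and $\|w\|^2$, taken in $L^2(\rho_t)$, the function
\[
c\mapsto\frac1c\Big(h(\rho_t)-\Phi(\rho_t)-\frac12\|cv+w\|^2\Big)
\]
is maximal at $c=1$. Its derivative vanishes there, which reads $\Phi(\rho_t)+\langle w,u\rangle-\frac12\|u\|^2=h(\rho_t)$.
\end{proof}

\appendix

\section{Appendix}\label{sec:appendix}

Fix a mollifier $\mathsf m$ that is the square of a function in $C_c^\infty(B_1)$, so that $|\nabla\mathsf m|^2/\mathsf m$ is bounded. Write $f^\delta$ for the spatial convolution of $f$ with $\mathsf m_\delta=\delta^{-d}\mathsf m(\cdot/\delta)$, and $\Pi_Lf=\sum_{z\in\mathbb Z^d}f(\cdot+Lz)$. Quotients are read as $0$ where the density vanishes.

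\begin{lemma}\label{lem:approx}
Let $(\rho,u)$ be admissible with $\rho_0=\mu\in\cD(\cE)$, and let $T,K\ge1$. For $\delta\le1$, $L>2$ and $\eps$ small, put
\begin{equation}\label{eq:data}
\hat\rho=(1-L^d\underline\rho)\,\Pi_L\rho^\delta+\underline\rho,\qquad\underline\rho=R_\eps(-K).
\end{equation}
There is $\hat u$ such that $(\hat\rho,\hat u)$ is a competitor for \eqref{eq:regularized} with drift $b_L$, and the following holds as $\eps\to0$, then $L\to\infty$, then $\delta\to0$. For every $t$ we have $\iota_L\hat\rho_t\to\rho_t$ narrowly, and
\[
\int_{\bT_L}\hat\rho_0^m\to\int\mu^m,\qquad\int_0^T\!\!\int_{\bT_L}e^{-t}\hat\rho|\hat u|^2\to\int_0^T\!\!\int e^{-t}\rho|u|^2 .
\]
\end{lemma}

\begin{proof}
Let $j=\rho(u+b)-\nabla\rho^m$, so that $\partial_t\rho+\dv j=0$ and $|j|^2/\rho\in L^1((0,T)\times\R^d)$. Define $\hat u$ by
\[
\hat\rho(\hat u+b_L)=(1-L^d\underline\rho)\Pi_Lj^\delta+\nabla P_\eps(\hat\rho).
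\]
The state equation holds. For fixed $\delta$, both $\hat\rho$ and $\nabla\hat\rho$ are bounded uniformly in $L$ and $\eps$, and $\Pi_L\rho_t^\delta\to\rho_t^\delta$ in $L^1$ of the fundamental cube. Only the convergence of the cost needs proof. We use repeatedly that convergence in measure, with a majorant converging in $L^2$, implies convergence in $L^2$.

\step{The limits in $\eps$ and $L$.} By Cauchy--Schwarz,
\[
\frac{|j^\delta|^2}{\rho^\delta}\le\Big(\frac{|j|^2}\rho\Big)^\delta,\qquad\frac{|\nabla\rho^\delta|^2}{\rho^\delta}\le\frac{|\nabla\mathsf m_\delta|^2}{\mathsf m_\delta}*\rho,\qquad\frac{|\Pi_Lq|^2}{\Pi_L\rho^\delta}\le\Pi_L\frac{|q|^2}{\rho^\delta}
\]
for $q=j^\delta$ and $q=\nabla\rho^\delta$. The right sides are integrable, and $P_\eps'(\hat\rho)$ is bounded. Hence $\sqrt{\hat\rho}\,\hat u$, restricted to the fundamental cube, converges in $L^2$ to
\[
\frac{j^\delta}{\sqrt{\rho^\delta}}+m(\rho^\delta)^{s-1}\nabla\rho^\delta-\sqrt{\rho^\delta}\,b,\qquad s:=m-\tfrac12 .
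\]

\step{The limit in $\delta$.} The first and third terms converge in $L^2$ to $j/\sqrt\rho$ and $-\sqrt\rho\,b$. For the second, let $W=\rho^s$. Applying the chain rule to $(\rho^m+c)^{s/m}$ and letting $c\downarrow0$ gives $\nabla W=\frac sm\sqrt\rho\,\nabla U'(\rho)\in L^2$. It remains to show that $(\rho^\delta)^{s-1}\nabla\rho^\delta\to\nabla W/s$ in $L^2$. We claim that, for a.e.\ $t$,
\begin{equation}\label{eq:majorant}
\big|(\rho^\delta)^{s-1}\nabla\rho^\delta\big|^2(x)\le C\delta^{-d}\int_{B_\delta(x)}|\nabla W|^2 ,
\end{equation}
and that the convergence holds a.e.\ on $\{\rho>0\}$. This suffices, because the right side converges in $L^1$, and $\nabla W=0$ a.e.\ on $\{\rho=0\}$.

If $\frac12<s\le1$, then $s\nabla\rho=\rho^{1-s}\nabla W\in L^1_{\rm loc}$, which gives the a.e.\ convergence. By Cauchy--Schwarz and Jensen, $s^2|\nabla\rho^\delta|^2\le(\rho^\delta)^{2-2s}(|\nabla W|^2)^\delta$, which gives \eqref{eq:majorant}.

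If $s>1$, let $c=W^\delta(x)^{1/s}\ge\rho^\delta(x)$. Since $c^{s-1}|\rho-c|\le|W-c^s|$,
\[
(\rho^\delta)^{s-1}|\nabla\rho^\delta|(x)\le\int|\nabla\mathsf m_\delta(x-y)|\,|W(y)-W^\delta(x)|\,\dd y ,
\]
and Poincar\'e's inequality gives \eqref{eq:majorant}. At a.e.\ $x$, the quotients $(W(x+\delta z)-W(x))/\delta$ converge to $\nabla W(x)\cdot z$ in $L^1(B_1)$. If $\rho(x)>0$, then $|\rho-\rho(x)|\le\rho(x)^{1-s}|W-W(x)|$, so the corresponding quotients of $\rho$ converge in $L^1(B_1)$ as well. Hence $\nabla\rho^\delta(x)\to\rho(x)^{1-s}\nabla W(x)/s$.
\end{proof}

\end{document}
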